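# A COUNTING PROOF OF THE DELTA-WYE REDUCTION THEOREM FOR TWO-TERMINAL PLANAR GRAPHS

Claude

*Autonomous unpublished manuscript*

A short proof is given of Feo and Provan's theorem that a connected two-terminal plane graph with at least one edge admits a positive transformation. The proof is a single count based on Euler's formula. It follows that a connected two-terminal planar graph can be reduced to one edge in $O(|V|^2)$ time, once loops and parallel edges have been removed in linear time. The same count determines where the reduction ends if every transformation must respect the embedding and keep both terminals.

---

Throughout, $G=(V,E)$ is a connected undirected planar graph with two distinguished vertices $s$ and $t$, its *terminals*. Loops and parallel edges may occur. The following operations are permitted.

**T1:** *loop reduction:* delete a loop;

**T2:** *pendant edge reduction:* delete a nonterminal vertex of degree 1 together with its edge;

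**T3:** *series reduction:* replace a nonterminal vertex of degree 2 and its two edges by one edge joining their other ends;

**T4:** *parallel reduction:* delete one of two parallel edges;

**T5:** *delta-wye transformation:* replace three edges $(v,w)$, $(w,z)$, $(z,v)$ by a new vertex joined to $v$, $w$ and $z$;

**T6:** *wye-delta transformation:* undo **T5** at a nonterminal vertex of degree 3.

The edges involved in an operation are distinct, but their ends may coincide. The problem is to turn $G$ into the single edge $(s,t)$.

These operations come from the theory of electrical networks. Akers (1960) applied them to shortest paths and maximum flows, and Lehman (1963) to reliability. Both conjectured that the reduction is always possible, and Epifanov (1966) proved it. The case without terminals goes back to Steinitz (1922). Truemper (1989) gave a much simpler proof in three parts: $G$ is a minor of a grid, reducibility passes to minors, and grids are reducible. Nakahara and Takahashi (1996) used cylindrical grids similarly. The grid may have quadratic size, and a direct implementation of these proofs takes $O(|V|^3)$ time.

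Feo and Provan (1993) obtained $O(|V|^2)$ time with their delta-wye reduction (**DWR**) algorithm. It labels the graph outward from $s$ and then performs, in any order, *positive* transformations, which lower the labels. Their main theorem says that a positive transformation is always available. Its proof uses nested contours, three types of obstruction, four lemmas and an extremal choice of contour. Chang and Erickson (2017) restated the method in terms of distances in the vertex-face incidence graph, quoting that theorem. Aranguri, Chang and Fridman (2022) also used positive moves, and lowered the number of transformations to $O(|V|^{3/2})$. That bound is not reproved here, and I have not been able to compare their proofs with the one below.

This paper has two aims. The first is to prove Feo and Provan's theorem and their time bound with no contours, minors or grids. Each corner of $G$ distributes two units of charge by a local rule, and a vertex or face that receives little charge exhibits a positive transformation. The second is to apply the same count to reductions that respect the embedding.

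The algorithm and the handling of a pendant terminal are Feo and Provan's, and the potential is the sum of distances used by Chang and Erickson. Distance labels on quadrangulations are familiar from Schaeffer (1998), and discharging is a standard method (Cranston and West 2017). The contribution is the charge rule and its analysis in Lemma 3 and Theorems 1 and 2.

## 1. THE DELTA-WYE REDUCTION (DWR) ALGORITHM AND ITS PROOF

Fix an embedding of $G$ in the sphere. If none is given, one can be found in linear time (Hopcroft and Tarjan 1974). The vertices and faces of $G$ are together called *nodes*. The *radial graph* $R$ has these nodes and one *link* for each corner of $G$, joining the vertex at that corner to the face containing it. An isolated vertex has one corner.

When $E\neq\emptyset$, the graph $R$ has the following standard description. It is connected, plane and bipartite, with $2|E|$ links and, by Euler's formula, $|E|+2$ nodes. Each region of $R$ contains one edge $e$ of $G$. Its boundary, the *tile* of $e$, is a closed walk of length four alternating between the ends of $e$ and the faces on the two sides of $e$. Each link is *flanked* by the edges whose tiles lie on its two sides.

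Thus links and edges alternate around a node, and their number is its usual degree as a vertex or face. A loop appears twice around its vertex, and a bridge twice around its face; edges around a node are counted with this multiplicity. On a tile $x,a,p,b$ the node $p$ is *opposite* $x$, and $p=x$ exactly when the edge appears twice around $x$.

The *level* $h(x)$ of a node is its distance from $s$ in $R$. Since $R$ is bipartite, each link at $x$ goes either *down* or *up* by one level. Every node except $s$ has a down link. The *label* of an edge is one more than the least level on its tile.

These are Feo and Provan's labels. For $l=1,3,5,\ldots$, their procedure assigns $l$ to the unlabeled edges at labeled vertices, then $l+1$ to the remaining unlabeled edges that share a face with a labeled vertex, and then $l+1$ to the unlabeled ends of all these edges. By induction, these are the edges whose tiles have least level $l-1$, those whose tiles have least level $l$, and the vertices of level $l+1$.

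A node $x\ne s$ is a *site* if the edges around it are distinct and it satisfies one of the conditions in Table I. The *positive transformation* at a site is the operation shown there, performed in the embedding.

**Table I.** Positive transformations.

| Condition on $x$ | $x$ a face | $x$ a vertex |
|---|---|---|
| degree 1 | **P1**: loop | **P2**: pendant edge |
| degree 2 and $x\neq t$ | **P4**: parallel | **P3**: series |
| degree 3, $x\ne t$, labels $y,\,y+1,\,y+1$ | **P5**: delta-wye | **P6**: wye-delta |

As in Feo and Provan's paper, **P2** may be applied to $t$, whose neighbor then takes the name $t$. In particular, $t$ may come to equal $s$. The proof of Corollary 1 converts these steps into permitted operations. The algorithm is stated in Figure 1.

> **Input:** A connected plane graph $G$ with distinct terminals $s$ and $t$.
>
> **Output:** A reduction of $G$ to the edge $(s,t)$ by **T1–T6**.
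>
> **Step 1:** {Label} Compute the levels by breadth-first search in $R$.
>
> **Step 2:** {Reduce} While $G$ has an edge, choose any site and perform its positive transformation.

**Figure 1.** The **DWR** algorithm.

The first two lemmas describe the labels around a node and the effect of a transformation on the levels.

**Lemma 1.** *Let $x$ be a node of level $d$.*

i. *The edges flanking a down link at $x$ have labels in $\{d-1,d\}$. Those flanking an up link have labels in $\{d,d+1\}$.*

ii. *An edge around $x$ with label $d-1$ lies between down links. One with label $d$ is next to at least one down link.*

**Proof.** A tile containing a link between levels $k-1$ and $k$ has least level $k-2$ or $k-1$. This gives i, and with it the first part of ii. The tile of an edge labeled $d$ contains a node of level $d-1$, which by parity is next to $x$ on the tile. ∎

**Lemma 2.** *A positive transformation at $x$ removes $x$ and changes the level of no other node. It creates a new node only when $x$ has degree 3, and that node has level $h(x)-1$.*

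**Proof.** The transformation deletes $x$ from $R$. If $x$ has degree 1, it may also merge two parallel links. If $x$ has degree 3, it inserts a node $x'$ linked to the nodes opposite $x$ on its three tiles. Nothing else changes in $R$.

Any two links at $x$ are consecutive, so they lie on a tile $x,a,p,b$. Here $p\ne x$, because the edges around $x$ are distinct. A path through $a,x,b$ can therefore use $a,p,b$ instead, and deleting $x$ lengthens no distance. Any two neighbors of $x'$ are opposite $x$ on consecutive tiles, so they already have a common neighbor. Hence inserting $x'$ shortens no distance.

Let the labels around $x$ be $y,y+1,y+1$. The first tile has a node $p$ of level $y-1$, while all nodes on the other two have level at least $y$. Since $x$ and all its neighbors lie on those two tiles, $p$ is opposite $x$. Thus $h(x)=y+1$ and $h(x')=h(p)+1=y$. ∎

We now come to the count. Suppose $E\neq\emptyset$. Call a link *flat* if the edges flanking it have equal labels, and a *step* otherwise. Every link distributes two units of charge: **a step gives one unit to each end, and a flat link gives both units to its higher end.** A node $x$ receives

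$$c(x)=(\text{number of steps at }x)+2\,(\text{number of flat down links at }x),$$

and since there are $2|E|$ links,

$$\sum_x c(x)=4|E|. \tag{1}$$

In $K_4$, for example, the three faces at $s$ receive 4 each and the fourth face receives 6. The three vertices other than $s$ have labels $1,2,2$ and receive 2 each.

**Lemma 3.** *Let $x\neq s$ have level $d$. Then $c(x)$ is even and positive. If $c(x)=2$, then either $x$ has degree at most 2, or it has degree 3, labels $d-1,d,d$, and no flat down link.*

**Proof.** By Lemma 1i the label rises or falls by exactly one at a step, so a full turn around $x$ meets an even number of steps. Thus $c(x)$ is even, and it is positive because $x$ has a down link. If $c(x)=2$, there are two cases.

**Case 1.** *There are no steps at $x$.* Then $x$ has exactly one down link, and its edges all have the same label, which is at most $d$. By Lemma 1ii each of them is next to that link, so there are at most two.

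**Case 2.** *There are two steps at $x$ and no flat down link.* The labels around $x$ form two constant runs. Every down link is a step, so the two labels are $d-1$ and $d$. The run labeled $d-1$ has only one edge, since two consecutive such edges would flank a flat down link. Each edge labeled $d$ is next to a down link, and so is at an end of its run. That run therefore has at most two edges. ∎

**Theorem 1.** *Every connected plane graph with at least one edge and with terminals $s$ and $t$, possibly equal, admits a positive transformation.*

**Proof.** If $t\neq s$, then $c(t)\ge2$, so by (1) the $|E|$ nodes other than $s$ and $t$ share at most $4|E|-2$ units. If $t=s$, the other $|E|+1$ nodes share $4|E|$ units. In either case some node $x\notin\{s,t\}$ has $c(x)<4$, and hence $c(x)=2$. If the edges around $x$ are distinct, then $x$ is a site by Lemma 3.

Otherwise some edge appears twice around $x$, and the appearances are consecutive because $x$ has degree at most 3. A link between them leads to a node of degree 1: the face enclosed by a loop if $x$ is a vertex, or the tip of a pendant edge if $x$ is a face. If $x$ has degree 2, there are two such nodes, and one of them is not $s$. If $x$ has degree 3, the link is flat, so by Lemma 3 it goes up and does not lead to $s$. A node of degree 1 other than $s$ is a site. ∎

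**Corollary 1.** *Let $G$ be a connected plane graph with distinct terminals. However the sites are chosen, the **DWR** algorithm reduces $G$ to the edge $(s,t)$ using fewer than $2|V|(|E|+1)$ of the operations **T1–T6**, in $O(|V||E|)$ time. If loops and parallel edges are first removed, which takes $O(|E|)$ time, the rest of the reduction takes $O(|V|^2)$ time.*

**Proof.** A shortest path in $R$ alternates between vertices and faces, so every level is less than $2|V|$. The sum of all levels is therefore initially less than $2|V|(|E|+1)$. By Lemma 2 each transformation lowers this sum. By Theorem 1 the algorithm continues until only the vertex $s$ remains.

To obtain permitted operations, let $t_0$ be the original terminal $t$. From the first application of **P2** to $t$ onward, regard the graph being reduced as the current $G$ together with an undrawn edge $(t,t_0)$. That first application then changes nothing. Each later one is a series reduction at a nonterminal vertex. Every other positive transformation leaves $s$ and $t$ in place, and is one of **T1–T6** with or without the extra edge. At the end $t=s$, and the edge $(s,t_0)$ is all that is left.

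For the running time, store $R$ with the cyclic order, degree and level of each node, and keep the sites in a doubly linked list. This takes $O(|E|)$ time to set up. Each label is read from four levels, so a node can be tested for being a site in constant time. A transformation alters a bounded number of links and tiles, and Lemma 2 supplies the level of any new node. Only nodes on the altered tiles, which include the new $t$ if it has moved, need to be retested. Each transformation thus takes constant time. Finally, once **T1** and **T4** have made $G$ simple, $|E|<3|V|$. ∎

## 2. AN APPLICATION OF THE COUNT TO REDUCTIONS THAT RESPECT THE EMBEDDING

If **P2** may not be applied to $t$, a single edge cannot always be reached. The obstacle is a *bullseye*: an $(s,t)$-path with one loop at each interior vertex, every loop separating $s$ from $t$. A single edge counts as a bullseye.

Chang, Cossarini and Erickson (2019) showed that operations respecting the embedding reduce every connected two-terminal plane graph to a bullseye, and that $\Omega(|E|^2)$ of them are sometimes necessary. Chang and de Mesmay (2020) gave polynomial upper bounds for any number of terminals. Identity (1) shows that positive transformations attain the quadratic bound.

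**Theorem 2.** *Let $G$ be a connected plane graph with distinct terminals. Perform positive transformations in any order, never applying **P2** to $t$, until no more are possible. The process ends in a bullseye after fewer than $2|V|(|E|+1)$ transformations.*

**Proof.** The bound follows as in Corollary 1. Consider the final graph, which has no site except possibly $t$. By the proof of Theorem 1, some node $x\notin\{s,t\}$ has $c(x)=2$, and every such node is linked to a site of degree 1. So $t$ has degree 1, and $x$ is unique. Now $c(t)=c(x)=2$, and (1) forces all nodes other than $s$, $t$ and $x$ to have charge exactly 4.

If $x$ has degree 2, the graph is a single edge. Otherwise the following configuration occurs with $w=x$ and with $f$ the pendant edge at $t$.

> A node $w$ has two down links to a node $z$ of level $d$. Between them lies an edge $g$ labeled $d$ at $w$, and an edge $f$ labeled $d+1$ at $z$.

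In any such configuration the tile of $g$ is $w,z,u,z$ with $h(u)=d-1$, and $g,f,g$ appear consecutively around $z$. The two steps next to $f$ supply two units of $c(z)=4$. The links on the far sides of the two appearances of $g$ go down to $u$.

If these are the same link, then $z$ has degree 3, and $u$ has degree 1 and no down link. So $u=s$.

If they are different, they supply the other two units. Both are then steps, and $z$ has no further down link. By Lemma 1ii a single edge labeled $d-1$ lies between them. Thus $z$ has degree 4, and the configuration recurs with $z,u$ in place of $w,z$.

Descending in this way gives nodes $t=x_k,x_{k-1},\ldots,x_0=s$ and accounts for all their links, so these are all the nodes of $R$. The tiles are $x_{i+1},x_i,x_{i-1},x_i$ for $0<i<k$. For odd $i$ the corresponding edge joins $x_{i-1}$ to $x_{i+1}$. For even $i$ it is a loop at $x_i$ separating the faces $x_{i-1}$ and $x_{i+1}$. The graph is a bullseye. ∎

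## 3. EXTENSIONS AND CONCLUSIONS

Feo and Provan's results on shortest paths, maximum flows and electrical resistance use the reduction only through Corollary 1, so they can rest on the proof given here.

The count also shows why the method stops at two terminals. The total charge falls 8 short of four units per node. The terminal $s$ accounts for 4 of this shortfall, and any other node for at most 2. With one further terminal, part of the shortfall must lie elsewhere, and this produces a site. With two further terminals it need not, which agrees with Feo and Provan's three-terminal graph admitting no positive transformation.

The argument gives no guidance on which site to choose. It would be interesting to know whether a similar count, combined with a simple rule for that choice, yields the $O(|V|^{3/2})$ bound.
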